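\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.7in,textheight=24.5cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{,}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}\newtheorem{example}{Example}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Go}{\Gamma^\circ}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Limits to a universal linear expansion of statistical dependence}
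\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The universal representation of dependence of Geenens (2023) integrates the log-density against a Schauder basis of the space of `contrasts', the signed measures with null marginals that live on the joint support. The existence of that basis is assumed. For discrete and for absolutely continuous vectors, we show that the assumption is automatic under his covering condition on the support, and that it can fail severely without it. We construct a support in $\N^2$, with two possible values of $Y$ for each value of $X$, whose space of contrasts fails the bounded approximation property. It has no basis, and no sequence of linear reconstructions from finitely many contrasts is consistent for all bounded log-densities. The same happens on a countable union of rectangles in the unit square. Among discrete supports of diameter at most $D$, the worst approximation constant has exact order $\sqrt D$. The plain approximation property always holds for two discrete variables, but can fail for three. The bivariate example strengthens the recent negative solution of Kalton's problem on Lipschitz-free spaces, from which it borrows its architecture.
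\end{abstract}

\section{Introduction}\label{sec:intro}

Odds ratios let a statistician speak about the association in a two-way table without speaking about its margins. When some cells are structurally empty, the familiar $(2\times2)$-ratios must be supplemented by longer alternating products \citep{Goodman68}. The principle is unchanged: log-probabilities are summed against arrays whose rows and columns add up to zero.

\citet{Geenens23} made this principle into a general theory. To a distribution with density $\varphi$ and support $\Ss$ he attaches the Banach space $\Go_\Ss$ of absolutely continuous signed measures on $\Ss$ with null marginals. We call its elements \emph{contrasts}. Given a Schauder basis $\gamma_1,\gamma_2,\ldots$ of $\Go_\Ss$, the dependence is represented by $\Ss$ and the coordinates
\begin{equation}\label{eqn:Delta}
\boldsymbol{\Delta}_{XY}=\left(\iint\log\varphi\,d\gamma_1,\ \iint\log\varphi\,d\gamma_2,\ \ldots\right).
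\end{equation}
His Theorem 4.2 and Corollary 4.1 rest on two hypotheses. One is that a basis exists. The other is a set of regularity conditions taken from \citet{Nussbaum93}. These are presented as mild, and possibly as artefacts of a proof, and infinite tables with general patterns of zeros are discussed as one more case of the theory (his Sections 3.6 and 4.3.1). It is therefore natural to ask whether (\ref{eqn:Delta}) is available on every support. Failing that, one may hope for some weaker kind of expansion, with redundant terms or a summation method.

This paper answers both questions in the negative. One of the regularity conditions, which asks for finitely many rectangles inside $\Ss$ to cover the margins, already forces a basis to exist in the discrete and absolutely continuous cases. Once it is dropped, $\Go_\Ss$ may fail the \emph{bounded approximation property} (BAP), and then no sequence of finite-rank operators converges pointwise to the identity. For discrete supports we also find the exact rate at which approximation can deteriorate with the diameter.

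The closest earlier work belongs to functional analysis. For a discrete support, $\Go_\Ss$ is the cycle space of a graph, normed as a subspace of $\ell_1$. \citet{DKO23} survey these spaces for finite graphs and study the projections onto them. If the graph is connected, the quotient $\ell_1/\Go_\Ss$ is the Lipschitz-free space over its vertex set, which is uniformly discrete. Such free spaces have the approximation property \citep[Proposition 4.4]{Kalton04}, and they have the BAP when balls are finite \citep{Dalet15}. Kalton asked whether they always have the BAP, and \citet{OpenAI26} recently showed that they do not.

That result concerns the quotient, whereas (\ref{eqn:Delta}) needs the kernel. If a quotient of $\ell_1$ has the BAP then so does the kernel \citep{Lusky85,CastilloMoreno13}. Our theorem thus implies the negative answer to Kalton's question, while we know of no argument in the other direction. Subspaces of $\ell_1$ failing the BAP are known \citep{Szankowski78,FJP11}; the difficulty is to obtain one from nothing but the row and column constraints of a table.

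We take three ideas from \citet{OpenAI26}. Infinitely many graphs of large bounded degree are tied to finitely many anchors; their labels are so random that a late graph cannot be tracked for long inside earlier ones; and this leaves at most one exceptional direction at each matched pair of vertices. The quadratic relation between diameter and lower bound appears there as well. That proof, however, evaluates the operator at point masses, which is meaningless for an operator defined on cycles only. We draw the labels from a graph of large girth instead, and estimate in two ways an average of the operator along a random walk. This average plays the part of the traces of \citet{Enflo73}.

Section \ref{sec:heuristic} explains the mechanism. Section \ref{sec:contrasts} sets the framework and gives the positive results. Section \ref{sec:main} contains the lower bound and the counterexample, Section \ref{sec:three} turns to three variables, and Section \ref{sec:ccl} concludes. The construction is detailed in Appendix \ref{app:A}, and the proofs are in Appendix \ref{app:B}.

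\section{Heuristic}\label{sec:heuristic}

Regard the rows and columns of a table as vertices, and its possible cells as edges directed from row to column. A contrast is then a circulation: what enters a vertex leaves it. Truncating a circulation to finitely many cells breaks this balance, and the repair has to be routed through the support.

\begin{example} {\bf Full table.} Let $\Ss=\N^2$, with unit arrays $e_{xy}$. Every contrast expands as
\[\gamma=\sum_{x,y\ge2}\gamma_{xy}\,(e_{xy}-e_{x1}-e_{1y}+e_{11}),\]
and (\ref{eqn:Delta}) lists the log-odds ratios with pivot $(1,1)$. Truncating the series multiplies the total variation by at most 4, because every cell lies on a short cycle through the pivot. \qed
\end{example}

To make repairs expensive, take finite graphs $H_0,H_1,\ldots$ (the `sources'), whose vertices $v$ carry labels $\kappa v$ from one finite set. Tie each vertex to an `anchor' representing its label by a path of length $R$. Tie each anchor to a common `apex' by a path of length $K\gg R$. Any summable flow $x$ on the sources, with net inflow $\partial x$, then extends uniquely to a circulation, whose mass is
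\begin{equation}\label{eqn:norm}
\|x\|=\|x\|_1+R\,\|\partial x\|_1+K\,\|\kappa\partial x\|_1 .
\end{equation}
Here $\kappa\partial x$ totals the net inflow label by label. Suppose that $H_0$ contains a copy of every short labelled path. We look for an operator that fixes the flows on $H_0$ and uses only finitely many sources.

There are two obvious ways to treat a late source. The first is to discard it. A short path in it, minus its copy in $H_0$, has mass of order $R$; what survives has mass of order $K$. The second is to copy its edges one at a time into $H_0$. A path of length $K$ has mass of order $K$; it is scattered into $K$ pieces, each costing about $R$. The losses are $K/R$ and $R$, which suggests taking $K=R^2$. The proof will show that, for well-chosen sources, no operator does better by more than a constant factor.

\section{Contrasts and their approximation}\label{sec:contrasts}

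\subsection{Framework}

We consider two cases. In the \emph{discrete} case, $X$ and $Y$ take values in $\N=\{1,2,\ldots\}$, with a finite reference measure charging every point. In the \emph{absolutely continuous} case they take values in $[0,1]$, with Lebesgue measure. The support $\Ss$ is the set where the joint density is positive, up to null sets. The space $\Go_\Ss$ is the closed subspace of $L_1(\Ss)$ on which both marginals vanish, and its norm is total variation. Scalars are real, and operators are linear and bounded.

For $\psi\in L_\infty(\Ss)$ write $\ip{\psi}{\gamma}=\iint\psi\,d\gamma$. Up to an additive constant, which no contrast detects, every such $\psi$ is the log-density of a distribution with support $\Ss$.

The \emph{graph} of a discrete support has the non-empty rows and columns as vertices and the cells of $\Ss$ as edges. The connectedness and the \emph{diameter} of $\Ss$ refer to this graph.

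\subsection{Reconstruction schemes}

The following definition asks for much less than a basis.

\begin{definition}\label{def:scheme}
A {\bf linear reconstruction scheme} on $\Ss$ specifies, for each $n$, finitely many contrasts $\gamma_{nk}$ and functions $u_{nk}\in L_\infty(\Ss)$, and approximates $\psi$ by $\psi^{(n)}=\sum_k\ip{\psi}{\gamma_{nk}}u_{nk}$. It is {\bf consistent} if $\ip{\psi^{(n)}}{\gamma}\to\ip{\psi}{\gamma}$ for all $\psi\in L_\infty(\Ss)$ and $\gamma\in\Go_\Ss$.
\end{definition}

The coefficient functionals of a basis are continuous, so they are given by bounded functions. The truncations of (\ref{eqn:Delta}) therefore form a consistent scheme. So do the partial sums of any expansion $\gamma=\sum_k a_k(\gamma)\gamma_k$ of all contrasts with continuous linear coefficients, whether or not it is unique and however its terms are grouped.

Let $\Lambda(\Ss)\in[0,\infty]$ be the infimum of the numbers $\lambda$ with the following property: for every finite set $\Cs$ of contrasts and every $\varepsilon>0$, some finite-rank operator $T$ on $\Go_\Ss$ satisfies $\|T\|\le\lambda$ and $\|T\gamma-\gamma\|\le\varepsilon$ for all $\gamma\in\Cs$. The BAP is the statement $\Lambda(\Ss)<\infty$. The weaker \emph{approximation property} asks that finite-rank operators approximate the identity uniformly on each compact set, with no bound on their norms.

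\begin{lemma}\label{lem:scheme}
A consistent linear reconstruction scheme exists on $\Ss$ if and only if $\Lambda(\Ss)<\infty$.
\end{lemma}

\subsection{Positive results}

Say that $\Ss$ is \emph{finitely covered} if, up to null sets, it contains finitely many rectangles $E_i\times F_i$ of positive measure such that the $E_i$ cover the support of $X$ and the $F_i$ cover that of $Y$. Condition (2) in Appendix A of \citet{Geenens23} imposes this. It makes his assumption of a basis redundant in our two cases.

\begin{proposition}\label{prop:basis}
If a discrete or absolutely continuous support $\Ss$ is finitely covered, then $\Go_\Ss$ has a basis. In the discrete case it suffices that $\Ss$ have finitely many connected components, each of finite diameter.
\end{proposition}

Something survives on every discrete support. The first two statements below are counterparts, for the kernel, of the results of \citet{Kalton04} and \citet{Dalet15}, and use a cut-off in the manner of the former.

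\begin{proposition}\label{prop:upper}
Let $\Ss\subseteq\N^2$.
\begin{enumerate}
\item[(a)] $\Go_\Ss$ has the approximation property.
\item[(b)] If every row and every column of $\Ss$ is finite, then $\Lambda(\Ss)\le3$.
\item[(c)] If $\Ss$ is connected with diameter at most $D$, then $\Lambda(\Ss)\le3\sqrt D+2$.
\end{enumerate}
\end{proposition}

\section{Supports without a linear expansion}\label{sec:main}

\subsection{A sharp lower bound}

\begin{theorem}\label{thm:block}
For every integer $R\ge5$ there are a connected support $\Ss_R\subseteq\N^2$, of diameter at most $5R^2$ and with exactly two cells in each row, a finite set $\Cs_R$ of contrasts, and $\varepsilon_R>0$, with the following property. Every finite-rank operator $T$ on $\Go_{\Ss_R}$ such that $\|T\gamma-\gamma\|\le\varepsilon_R$ for all $\gamma\in\Cs_R$ satisfies
\[\|T\|\ge R/40 .\]
In particular, $\Lambda(\Ss_R)\ge R/40$.
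\end{theorem}

Taking $R=\lfloor\sqrt{D/5}\rfloor\ge\frac56\sqrt{D/5}$ and comparing with Proposition \ref{prop:upper}(c), we obtain:

\begin{corollary}\label{cor:sharp}
For every $D\ge125$,
\[\frac{\sqrt D}{110}\ \le\ \sup\{\Lambda(\Ss):\Ss\subseteq\N^2\text{ connected, of diameter at most }D\}\ \le\ 3\sqrt D+2 .\]
\end{corollary}

\subsection{The counterexample}

Each $\Go_{\Ss_R}$ has a basis, by Proposition \ref{prop:basis}. Placing all the $\Ss_R$ in one table removes even the weakest substitute of Definition \ref{def:scheme}.

\begin{theorem}\label{thm:main}
We have $\Lambda(\Ss)=\infty$ for
\begin{enumerate}
\item[(a)] a connected support $\Ss\subseteq\N^2$ with exactly two cells in each row;
\item[(b)] a support $\Ss\subseteq[0,1]^2$ which is a countable union of rectangles of positive area.
\end{enumerate}
On these supports $\Go_\Ss$ has no Schauder basis, and no linear reconstruction scheme is consistent.
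\end{theorem}

The distributions with constant density on these supports satisfy conditions (1) and (3) in Appendix A of \citet{Geenens23}. Thus his condition (2) cannot simply be dropped: the representation (\ref{eqn:Delta}) would cease to be defined.

\begin{remark}
By the theorem of \citet{Lusky85} quoted in Section \ref{sec:intro}, the Lipschitz-free space over the graph in (a) fails the BAP. Also, \citet[Corollary 1.3]{OpenAI26} gives equivalent norms on $\ell_1$ with arbitrarily large approximation constants. The norms (\ref{eqn:norm}) do the same while embedding isometrically into $\ell_1$ itself. \qed
\end{remark}

\subsection{Non-linear reconstructions}

Theorem \ref{thm:main} is about expansions, and does not say that contrasts fail to \emph{identify} the dependence. Indeed, take a dense sequence of contrasts, and let $\psi^{(n)}$ be a function of least supremum norm that agrees with $\psi$ on the first $n$ of them. Then $\|\psi^{(n)}\|_\infty\le\|\psi\|_\infty$, so $\ip{\psi^{(n)}}{\gamma}\to\ip{\psi}{\gamma}$ for every contrast $\gamma$. However, the linearisation argument of \citet{Lindenstrauss64} shows that giving up linearity does not buy stability.

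\begin{corollary}\label{cor:nonlin}
Let $\Phi:L_\infty(\Ss_R)\to L_\infty(\Ss_R)$ be any map which depends on $\psi$ only through the values $\ip{\psi}{\gamma}$ of finitely many fixed contrasts. If $\ip{\Phi(\psi)}{\gamma}=\ip{\psi}{\gamma}$ for all $\psi$ and all $\gamma\in\Cs_R$, then the Lipschitz constant of $\Phi$ is at least $R/40$.
\end{corollary}

\section{Two variables versus three}\label{sec:three}

\citet[Section 7]{Geenens23} proposes to extend his framework to more variables. For $\Ss\subseteq\N^3$, let $\Go_\Ss$ be the space of summable arrays on $\Ss$ whose three one-way margins vanish. Finite three-way tables are known to encode arbitrary linear programs \citep{DeLoeraOnn06}. An encoding in the same spirit, with control of the total variation, shows that Proposition \ref{prop:upper}(a) is special to two variables.

\begin{theorem}\label{thm:three}
Every closed subspace of $\ell_1$ is isomorphic, with distortion at most 4, to $\Go_\Ss$ for some $\Ss\subseteq\N^3$.
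\end{theorem}

Since $\ell_1$ has a closed subspace without the approximation property \citep{Szankowski78}, it follows that:

\begin{corollary}
There is $\Ss\subseteq\N^3$ for which $\Go_\Ss$ fails the approximation property.
\end{corollary}

\section{Conclusion}\label{sec:ccl}

How far dependence can be expanded in odds-ratio-like coordinates is decided by the shape of the support. For two discrete variables, a finitely covered support always carries a basis. On a support of diameter $D$, finite linear approximation may have to amplify total variation by a factor of order $\sqrt D$, and never needs more. On a general support the approximation property remains, but a consistent linear scheme may not exist. With three variables the approximation property can be lost too.

Our bivariate example has infinite columns, and by Proposition \ref{prop:upper}(b) infinite rows or columns are unavoidable. We have not addressed the existence of a basis when all rows and columns are finite, nor the approximation property for general absolutely continuous supports.

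\appendix

\section{Definition of the supports $\Ss_R$}\label{app:A}

Graphs are simple and countable, and each edge has a reference orientation. A \emph{flow} on a graph $G$ is an element of $\ell_1(E(G))$. A step along an edge is identified with plus or minus the corresponding unit vector, according to its direction, and a walk with the sum of its steps. The operator $\partial$ sends a step from $u$ to $v$ to $\one_v-\one_u$, and $Z(G)=\ker\partial$ is the space of circulations. We use two standard facts.
\begin{enumerate}
\item[(F1)] A circulation $z$ vanishes on every edge that lies on no cycle. (Sum $\partial z$ over the vertices on one side of that edge; the sum converges absolutely.)
\item[(F2)] A flow on a finite graph can be written $x=\sum_P t_PP$, with $t_P>0$ and each $P$ a directed path or cycle, so that $|x_f|=\sum_{P\ni f}t_P$ for every edge $f$, and the paths have total weight $\|\partial x\|_1/2$ \citep[Theorem 3.5]{AMO93}.
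\end{enumerate}

We follow the terminology of \citet{Stallings83}. An \emph{immersion} $\kappa:H\to B$ is a graph homomorphism which is injective on the neighbours of each vertex. It sends non-backtracking walks to non-backtracking walks. It also acts linearly on flows and on summable vertex functions, does not increase $\ell_1$-norms, and commutes with $\partial$. The \emph{fibre product} of two graphs $H,H'$ immersed in $B$ has as vertices the pairs $(v,y)\in V(H)\times V(H')$ with $\kappa v=\kappa y$. Two pairs are adjacent when both coordinates are. The two coordinate projections are again immersions.

Fix an integer $R\ge5$, and put
\[K=R^2,\qquad \delta=26K^3 .\]

\begin{lemma}\label{lem:sources}
There are a finite graph $B$ of girth greater than $2K$, and non-empty finite graphs $H_0,H_1,\ldots$ with immersions $\kappa$ into $B$, such that:
\begin{enumerate}
\item[(i)] every walk of length $R$ in $B$ is the image of a walk in $H_0$;
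\item[(ii)] for $m\ge1$, all degrees in $H_m$ are at least $\delta$;
\item[(iii)] for $m\ge1$, the fibre product of $H_m$ and $H_{<m}=H_0\sqcup\dots\sqcup H_{m-1}$ is a forest.
\end{enumerate}
\end{lemma}

Let $H=\bigsqcup_{m\ge0}H_m$. Form $G_R$ by adding to $H$ one anchor for each vertex of $B$, and one apex. Join each $v\in V(H)$ to the anchor $\kappa v$ by a new path of $R$ edges, and each anchor to the apex by a new path of $K$ edges. The edges of $B$ are not part of $G_R$.

Every flow $x$ on $H$ extends to exactly one circulation on $G_R$: the path leaving $v$ carries $\partial x(v)$, and the path leaving the anchor $b$ for the apex carries $(\kappa\partial x)(b)$. Balance at the apex holds because $\sum_v\partial x(v)=0$. Hence $Z(G_R)$ is isometric to the space $W_R$ of flows on $H$ with the norm (\ref{eqn:norm}). This norm is equivalent to $\|\cdot\|_1$.

Finally, let $\Ss_R$ be the \emph{incidence table} of $G_R$. Its rows are the edges of $G_R$, its columns are the vertices, and the two cells of a row are the endpoints of that edge. A contrast has entries $z_e$ and $-z_e$ at the head and tail of each edge $e$, and its column sums are $\partial z$. So $\Go_{\Ss_R}$ is $Z(G_R)$, that is $W_R$, with the norm doubled. In the graph of $\Ss_R$ every vertex is within $2(K+R)+1$ of the apex. The diameter is therefore at most $4R^2+4R+2\le5R^2$.

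\section{Proofs of the main results}\label{app:B}

\subsection*{Proof of Lemma \ref{lem:scheme}}

Given a scheme, put $T_n\gamma=\sum_k\ip{u_{nk}}{\gamma}\gamma_{nk}$. By the Hahn--Banach theorem, every finite-rank operator on $\Go_\Ss$ has this form. As $\ip{\psi^{(n)}}{\gamma}=\ip{\psi}{T_n\gamma}$, consistency means that $T_n\gamma\to\gamma$ weakly for every $\gamma$. In that case $\lambda=\sup_n\|T_n\|$ is finite, by uniform boundedness. For a finite set $\Cs$, Mazur's theorem applied to $(T_n\gamma)_{\gamma\in\Cs}$ gives convex combinations of the $T_n$ that approach the identity in norm on $\Cs$. Hence $\Lambda(\Ss)\le\lambda$.

Conversely, suppose $\Lambda(\Ss)<\infty$. Apply the definition to the first $n$ terms of a dense sequence, with $\varepsilon=1/n$. This gives uniformly bounded finite-rank operators with $T_n\gamma\to\gamma$ for all $\gamma$. \qed

\subsection*{Proof of Proposition \ref{prop:basis}}

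\emph{Discrete case.} If $\Ss$ is finitely covered, the vertices of its graph are covered by finitely many subgraphs of diameter at most 2. So it has finitely many components, each of finite diameter. Under the latter condition, choose a breadth-first spanning forest, of depth $D$ say. Each edge $e$ outside the forest closes a cycle $z_e$ of length at most $2D+1$, which we direct along $e$. For a contrast $\gamma$, the series $\sum_e\gamma_ez_e$ converges absolutely. Its difference from $\gamma$ is a circulation on a forest, hence zero by (F1). The coefficients are unique, since only $z_e$ charges $e$.

\emph{Absolutely continuous case.} Choose partitions of the two marginal supports into sets $E_i'\subseteq E_i$ and $F_i'\subseteq F_i$. Let $M$ send an element of $L_1(\Ss)$ to its pair of marginal densities. Consider the pairs $(f,g)$ of integrable functions on the marginal supports with $\int_{E_i'}f=\int_{F_i'}g=0$ for all $i$. They form a closed subspace of finite codimension, on which
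\[(f,g)\mapsto\sum_i\left(f\one_{E_i'}\otimes\frac{\one_{F_i}}{|F_i|}+\frac{\one_{E_i}}{|E_i|}\otimes g\one_{F_i'}\right)\]
is a bounded right inverse of $M$. It extends across the finitely many remaining dimensions to a bounded right inverse on the range of $M$. Thus $\Go_\Ss=\ker M$ is complemented in $L_1(\Ss)$, which is isomorphic to $L_1[0,1]$.

Now fix a non-zero $g\in L_1(F_1)$ with zero integral. The functions $f\otimes g$, $f\in L_1(E_1)$, form a complemented copy of $L_1[0,1]$ in $L_1(\Ss)$. Those with $\int f=0$ lie in $\Go_\Ss$ and form a hyperplane of that copy, again isomorphic to $L_1[0,1]$. By Pe{\l}czy\'nski's decomposition method \citep[Theorem 2.2.3]{AlbiacKalton16}, a complemented subspace of $L_1[0,1]$ containing a complemented copy of $L_1[0,1]$ is isomorphic to it. The Haar basis therefore transfers to $\Go_\Ss$. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}

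Let $G$ be the graph of $\Ss$, oriented from rows to columns, so that $\Go_\Ss=Z(G)$. Suppose first that $G$ is connected. Fix a vertex $o$, and a shortest path $[a,b]$ for each ordered pair of vertices. Given $\theta:V(G)\to[0,1]$ and $\nu:V(G)\to V(G)$, define for each edge $e$ oriented from $u$ to $v$
\[Te=\theta(u)\,[\nu u,\nu v]-(\theta(u)-\theta(v))\,[o,\nu v].\]
Then $\partial Te=h(v)-h(u)$, where $h(v)=\theta(v)(\one_{\nu v}-\one_o)$. If $\sup_e\|Te\|_1<\infty$, this defines an operator on flows with $\partial Tz=\sum_v\partial z(v)h(v)$, which therefore preserves $Z(G)$.

$(c)$ Let $A$ be a non-empty finite set of vertices and $r=\lceil\sqrt D\rceil$. Take $\theta(v)=(1-\dist(v,A)/r)_+$, and let $\nu v$ be a nearest point of $A$. If $\theta(u)>0$ then $\dist(\nu u,\nu v)\le2r$. Hence $\|T\|\le2r+D/r\le3\sqrt D+2$. The operator has finite rank and fixes the edges inside $A$. As $A$ exhausts the vertices, it converges pointwise to the identity.

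$(a)$, $(b)$ For an integer $r\ge1$, let $\nu$ be the identity and $\theta(v)=\min\{1,(2-\dist(o,v)/r)_+\}$. The resulting operator $T_r$ has norm at most 3 and fixes the edges in the ball of radius $r$ about $o$. It maps $Z(G)$ into the circulations on the ball of radius $2r$. If $G$ is disconnected, do this on each of the first $r$ components and put $T_r=0$ on the others. In either case $T_r$ tends to the identity pointwise, hence uniformly on compact sets.

Under the assumption of $(b)$ the balls are finite, so $T_r$ has finite rank. In general $T_r$ maps $Z(G)$ into a subspace with a basis, by Proposition \ref{prop:basis}. Composing $T_r$ with a late enough partial sum operator of that basis approximates the identity on any given compact set. \qed

\subsection*{Proof of Lemma \ref{lem:sources}}

Put $\Delta=64\delta$ and $k=16\delta\Delta$. Finite $k$-regular graphs of arbitrarily large girth exist \citep{ErdosSachs63}; let $B$ be a connected one of girth greater than $2K$. Let $H_0$ be the disjoint union of all balls of radius $R$ in $B$. It satisfies (i). These balls are trees, so $H_0$ has no non-backtracking walk longer than $2R$.

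We construct the other graphs inductively, with all degrees at most $\Delta$. Let $H_{<m}$ have $N$ vertices, and choose $L>2R$ with $N2^{-L}\le1$. There are at most $N\Delta^L$ non-backtracking walks of length $L$ in $H_{<m}$. Call their images in $B$ \emph{old}.

Take a finite covering graph $\widetilde B\to B$ of girth greater than $L$, with $n$ vertices say. It exists because the fundamental group of $B$ is free, hence residually finite: some normal subgroup of finite index avoids the conjugacy classes of the finitely many cyclically reduced closed walks of length between 1 and $L$. Keep each edge of $\widetilde B$ independently with probability $p=8\delta/k=1/(2\Delta)$. The expected number of edges kept is $4\delta n$. We make two deletions.

First, delete each kept edge that has an endpoint with more than $\Delta$ kept edges. Given that an edge is kept, Markov's inequality bounds the probability of this by $2\cdot8\delta/\Delta=1/4$. At most $\delta n$ edges are lost on average.

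Second, delete one edge from each surviving lift of an old walk. There are at most $nN\Delta^L$ lifts, and each has $L$ distinct edges. On average at most $nN(p\Delta)^L\le n$ edges are lost.

Some outcome therefore retains at least $\delta n$ edges. Removing vertices of degree below $\delta$ one at a time cannot remove them all. The graph that remains is $H_m$. It is immersed in $B$ and its degrees lie between $\delta$ and $\Delta$. A cycle in the fibre product of $H_m$ and $H_{<m}$, run around repeatedly, would give non-backtracking walks of length $L$ in both graphs with the same image in $B$. The second deletion excludes this, which proves (iii). \qed

\subsection*{Proof of Theorem \ref{thm:block}}

We work in $W_R$, and let $\Cs_R$ correspond to the edges of $H_0$. We show that a finite-rank operator $T$ with $\|Te-e\|\le1/(8K)$ on these edges has norm at least $R/40$.

Let $Q_m$ be restriction of flows to $H_{<m}$. These operators tend pointwise to the identity and $T$ has finite rank, so $\|Q_mT-T\|\to0$. It thus suffices to prove the bound when, for some $m\ge1$, every $Tx$ is supported on $H_{<m}$ and
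\begin{equation}\label{eqn:fix}
\|Te-e\|\le1/(4K)\qquad\text{for all edges $e$ of $H_0$}.
\end{equation}
Write $\lambda=\|T\|$, and let $\ip{\cdot}{\cdot}$ now denote the usual inner product of flows on $B$.

Let $v_0,\ldots,v_K$ be a simple random walk on $H_m$, with $v_0$ drawn proportionally to degree. It is stationary and reversible. Let $a_j$ be the step from $v_{j-1}$ to $v_j$, and $w=\sum_{j=1}^Ka_j$. For any interval $I$ of indices, any $j\notin I$ and any edge $b$ of $B$,
\begin{equation}\label{eqn:unpred}
\P\big(\kappa a_j=\pm b\mid (a_i)_{i\in I}\big)\le1/\delta .
\end{equation}
Indeed, if $j$ follows $I$, condition on $v_0,\ldots,v_{j-1}$. The next step is uniform among at least $\delta$ edges, and these have distinct images in $B$. If $j$ precedes $I$, reverse time.

Similarly, the walk backtracks somewhere with probability at most $K/\delta$. When it does not, its image is a path of $K$ edges in $B$, and $\ip{\kappa w}{\kappa w}=K$. We shall bound
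\[J=\E\ip{\kappa w}{\kappa Tw}\]
from below and from above.

\emph{Lower bound.} Cut the walk into $R$ consecutive blocks $w_1,\ldots,w_R$ of $R$ steps each. By Lemma \ref{lem:sources}(i), choose a walk $\bar w_i$ in $H_0$ with the same image as the $i$th block, by a rule depending on that block only. Put $\bar w=\sum_i\bar w_i$. Then $\kappa\bar w=\kappa w$, and $\|T\bar w-\bar w\|_1\le1/4$ by (\ref{eqn:fix}). Since $\|\kappa w\|_\infty\le K$,
\begin{equation}\label{eqn:bar}
\E\ip{\kappa w}{\kappa T\bar w}\ge K(1-K/\delta)-K/4\ge K/2 .
\end{equation}
The last term of (\ref{eqn:norm}) vanishes on $w_i-\bar w_i$, so $\|w_i-\bar w_i\|\le2R+4R=6R$. The flow $g_i=\kappa T(w_i-\bar w_i)$ on $B$ therefore satisfies
\[\|g_i\|_1+K\|\partial g_i\|_1\le6\lambda R .\]
Decompose it by (F2). All cycles of $B$ are longer than $2K$, so
\[\|g_i\|_\infty\le\sum_Pt_P\le\frac{\|g_i\|_1}{2K}+\frac{\|\partial g_i\|_1}{2}\le\frac{3\lambda R}{K}.\]
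This gives $|\ip{\kappa w_i}{g_i}|\le3\lambda$. Also, $g_i$ depends only on the $i$th block. For a step $j$ outside that block, (\ref{eqn:unpred}) then gives $\E|\ip{\kappa a_j}{g_i}|\le6\lambda R/\delta$. Summing over $i$ and $j$ and using (\ref{eqn:bar}),
\begin{equation}\label{eqn:lower}
J\ge K/2-3\lambda R-6\lambda K^2/\delta .
\end{equation}

\emph{Upper bound.} Put $x=Tw$. Both $\|w\|$ and $\|a_i\|$ are at most $K+2R+2K\le4K$, so
\begin{equation}\label{eqn:mass}
\|x\|\le4\lambda K,\qquad\|Ta_i\|_1\le4\lambda K .
\end{equation}
Decompose $x$ by (F2), and cut its paths and cycles into paths of at most $R$ edges. A path of length $l$ gives at most $l/R+1$ pieces. A cycle has length $l>2K$, as $H_{<m}$ is immersed in $B$, and gives at most $2l/R$. We obtain paths $P$ of at most $R$ edges, and weights $t_P>0$, with
\begin{equation}\label{eqn:pieces}
|x_f|=\sum_{P\ni f}t_P,\qquad \sum_Pt_P\le\frac{2\|x\|_1}{R}+\frac{\|\partial x\|_1}{2}\le\frac{2\|x\|}{R}\le8\lambda R .
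\end{equation}

Root each tree of the forest in Lemma \ref{lem:sources}(iii), independently of the walk. For a vertex $(v,y)$ which is not a root, let $q(v,y)$ be the first coordinate of its parent. For an edge $f$ of $H_{<m}$ and $1\le j\le K$, let $A(j,f)$ be the following event. The endpoints of $f$ can be named $y,y'$ with $\kappa y=\kappa v_{j-1}$ and $\kappa y'=\kappa v_j$, and moreover
\[\big[\,j<K\text{ and }q(v_j,y')=v_{j+1}\,\big]\qquad\text{or}\qquad\big[\,j>1\text{ and }q(v_{j-1},y)=v_{j-2}\,\big].\]
In words, $f$ matches step $j$ and predicts a neighbouring step. For every $i$,
\begin{equation}\label{eqn:predict}
\P(A(j,f)\mid a_i)\le2/\delta .
\end{equation}
For $i\ne j$ this follows from (\ref{eqn:unpred}), because the event forces $\kappa a_j=\pm\kappa f$. For $i=j$, the two predictions are determined by $a_j$ and $f$, and each is correct with conditional probability at most $1/\delta$.

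Let $F^*$ be the random set of edges $f$ for which some $A(j,f)$ occurs. As $|x_f|\le\sum_i|(Ta_i)_f|$, (\ref{eqn:mass}) and (\ref{eqn:predict}) give
\begin{equation}\label{eqn:Fstar}
\E\sum_{f\in F^*}|x_f|\le\sum_{i,j=1}^K\E\sum_f|(Ta_i)_f|\,\P(A(j,f)\mid a_i)\le\frac{8\lambda K^3}{\delta}.
\end{equation}

Suppose now that the walk does not backtrack. Let $F$ be the set of edges of $H_{<m}$ whose image lies on the path $\kappa w$. We claim that each piece $P$ satisfies
\begin{equation}\label{eqn:count}
|P\cap F|\le2+2\,|P\cap F^*| .
\end{equation}
The images $\kappa P$ and $\kappa w$ are paths with at most $K+R$ edges in total. By the girth of $B$ their union is a forest, so their common edges form a subpath. Hence $P\cap F$ is an interval of $P$, possibly empty.

Let $f=yy'$ be an edge of this interval other than the first and the last, with $\kappa y=\kappa v_{j-1}$ and $\kappa y'=\kappa v_j$. Its neighbours $f^-$ at $y$ and $f^+$ at $y'$ in $P$ match steps $j-1$ and $j+1$. The vertices $(v_{j-1},y)$ and $(v_j,y')$ are adjacent in the rooted forest, so one is the parent of the other. If $q(v_{j-1},y)=v_j$, then $A(j-1,f^-)$ occurs. If $q(v_j,y')=v_{j-1}$, then $A(j+1,f^+)$ occurs. In both cases $f$ has a neighbour in $P\cap F^*$. An edge has at most two neighbours in $P$, which proves (\ref{eqn:count}).

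By (\ref{eqn:pieces}) and (\ref{eqn:count}), in the absence of backtracking,
\[\ip{\kappa w}{\kappa x}\le\sum_{f\in F}|x_f|=\sum_Pt_P\,|P\cap F|\le16\lambda R+2\sum_{f\in F^*}|x_f| .\]
On the complementary event, of probability at most $K/\delta$, we use $\ip{\kappa w}{\kappa x}\le4\lambda K^2$. With (\ref{eqn:Fstar}), this yields
\begin{equation}\label{eqn:upper}
J\le16\lambda R+20\lambda K^3/\delta .
\end{equation}

Comparing (\ref{eqn:lower}) with (\ref{eqn:upper}), and recalling that $K=R^2$ and $\delta=26K^3$,
\[R^2/2\le19\lambda R+26\lambda K^3/\delta\le20\lambda R .\]
Hence $\lambda\ge R/40$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Suppose that $\Go_{\Ss'}$ is isometric to the range of a norm-one projection $Q$ on $\Go_\Ss$. Then $\Lambda(\Ss')\le\Lambda(\Ss)$, since an approximating operator $T$ may be replaced by the restriction of $QT$ to that range.

$(a)$ Take disjoint copies of the graphs $G_R$, $R\ge5$, and join the apex of each to the apex of the next by an edge. Let $\Ss$ be the incidence table of this connected graph. By (F1), circulations vanish on the new edges. So $\Go_\Ss$ is the $\ell_1$-sum of the spaces $\Go_{\Ss_R}$, and $\Lambda(\Ss)\ge R/40$ for every $R$.

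$(b)$ Let $I_x=(2^{-x},2^{1-x}]$ for $x\in\N$, and let $\widetilde\Ss$ be the union of the rectangles $I_x\times I_y$ over the cells $(x,y)$ of the support $\Ss$ in $(a)$. Spreading the mass of each cell uniformly over its rectangle embeds $\Go_\Ss$ isometrically in $\Go_{\widetilde\Ss}$. Integrating over the rectangles is a left inverse of norm one. Hence $\Lambda(\widetilde\Ss)=\infty$.

The last assertion follows from Lemma \ref{lem:scheme}, as a basis would provide a consistent scheme. \qed

\subsection*{Proof of Corollary \ref{cor:nonlin}}

Let $\Phi$ have Lipschitz constant $\lambda<\infty$, and let $F$ be the span of the contrasts on which it depends. The additive group $L_\infty(\Ss_R)$ is abelian, so the bounded functions on it admit a translation-invariant mean $M$. Put
\[b(\psi,\gamma)=M_u\,\ip{\Phi(u+\psi)-\Phi(u)}{\gamma}.\]
This is linear in $\gamma$, and $|b(\psi,\gamma)|\le\lambda\|\psi\|_\infty\|\gamma\|$. By invariance it is additive in $\psi$, hence linear. It vanishes when $\psi$ annihilates $F$. As $F$ is finite-dimensional, $b(\psi,\gamma)=\ip{\psi}{T\gamma}$ for an operator $T:\Go_{\Ss_R}\to F$ with $\|T\|\le\lambda$. For $\gamma\in\Cs_R$ we have $b(\psi,\gamma)=\ip{\psi}{\gamma}$, so $T\gamma=\gamma$. Theorem \ref{thm:block} applies. \qed

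\subsection*{Proof of Theorem \ref{thm:three}}

Let $U$ be a closed subspace of $\ell_1$. As $\ell_1/U$ is separable, $U=\bigcap_{r\ge1}\ker f_r$ for some $f_r\in\ell_\infty$. Rescale so that $\|f_r\|_\infty\le2^{-r}$, and write $f_r(i)=\sum_{s>r}b_{ris}2^{-s}$ with $b_{ris}\in\{0,\pm1\}$. For summable unknowns $y_{i,s,t}$, with $i,s\ge1$ and $0\le t\le s$, impose
\[y_{i,s,t}-y_{i,s,t+1}=0\ \ (t<s),\qquad y_{i,s,0}-y_{i,s+1,0}-y_{i,s+1,1}=0,\qquad\sum_i\sum_{s>r}b_{ris}\,y_{i,s,r}=0\ \ (r\ge1).\]
The first two families say that $y_{i,s,t}=2^{-s}x_i$ for some sequence $x$, in which case $\|y\|_1=3\|x\|_1$. The third then says that $f_r(x)=0$. So the solution space is $U$, with the norm tripled. Each unknown occurs in at least one and at most four equations, always with coefficient $\pm1$.

We turn this system into a table. The third variable has two levels $(q,+)$ and $(q,-)$ for each equation $q$. Suppose that an unknown occurs in the equations $q_1,\ldots,q_k$, with signs $\sigma_1,\ldots,\sigma_k$. Give it its own levels $\alpha_1,\ldots,\alpha_k$ of the first variable and $\beta_1,\ldots,\beta_k$ of the second. With $\beta_{k+1}=\beta_1$, put in $\Ss$ the $2k$ cells
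\[\big(\alpha_j,\beta_j,(q_j,\sigma_j)\big)\qquad\text{and}\qquad\big(\alpha_j,\beta_{j+1},(q_j,-\sigma_j)\big),\qquad j=1,\ldots,k .\]
The first two margins vanish exactly when, for each unknown, the cells of the first kind carry a common value and those of the second kind its opposite. Take this as the value of the unknown. The third margin at $(q,\pm)$ is then plus or minus the left-hand side of equation $q$. Contrasts $\gamma$ thus correspond linearly and bijectively to summable solutions $y$, with $2\|y\|_1\le\|\gamma\|\le8\|y\|_1$. \qed

\end{document}
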